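# The space complexity of approximating polynomials of the frequencies

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $m_i$ count the elements of type $i$, $1\le i\le n$, in a sequence that is read once. We study the memory needed to approximate $P(m_1,\ldots,m_n)$, where $P$ is an arbitrary convex homogeneous polynomial of fixed even degree $k\ge4$. No symmetry is assumed, and the algorithm may use a read-only table depending on $P$. Suppose that the coefficients are integers, that they and the length of the sequence are polynomially bounded, and that the relative error is a small constant. We show that the worst case space complexity is then $n^{1-1/k}$, up to polylogarithmic factors. Thus the frequency moment $F_k$, whose exponent is $1-2/k$, is not the hardest such polynomial. The upper bound needs only an approximate triangle inequality in place of convexity. We also show that the smaller exponent $1-2/p$ is attained, for every real $p>2$, by the $p$-th moment of any integer linear image of the frequencies with polynomially bounded columns.

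## 1 Introduction

A sequence of at most $m$ members of $\{1,\ldots,n\}$ has a *frequency vector* $\mathbf m=(m_1,\ldots,m_n)$, where $m_i$ counts the occurrences of $i$. A *form* is a homogeneous polynomial. Call a form $P$ of even degree $k$ *$K$-subadditive* if

$$P(x)\ge0\quad\text{and}\quad P(x+y)\le K\,(P(x)+P(y))\qquad\text{for all }x,y\in\mathbb R^n .$$

Every convex form of even degree $k$ is $2^{k-1}$-subadditive. We ask how much memory a randomized one-pass algorithm needs in order to approximate $P(\mathbf m)$.

The basic example is $F_k=\sum_i m_i^k$, the size of the $k$-fold join of a relation with itself on one attribute. Other examples arise as soon as the types have some structure. If they are the edges of a bipartite graph, then the number of homomorphic copies of $K_{a,b}$, with $a$ and $b$ even, is a convex form [14]. It is the size of a cyclic self-join. If the types form an abelian group, then the $2^s$-th power of the Gowers $U^s$ norm is a convex form. So is the spectral moment $\mathrm{tr}(\sum_i m_iA_i)^k$, for symmetric matrices $A_i$ of any order. Some hypothesis beyond nonnegativity is necessary for sublinear space: the quartic $\sum_{i\le n/2}m_i^2m_{n/2+i}^2$ vanishes exactly when two sets are disjoint, and hence requires $\Omega(n)$ bits [19].

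Alon, Matias and Szegedy [3] approximated $F_k$ in space about $n^{1-1/k}$, and $F_2$ in logarithmic space. They asked about other functions of the numbers $m_i$. For $F_k$ with $k>2$ the correct exponent turned out to be $1-2/k$ [7, 12, 16]. The general answers to their question concern functions that are invariant under permutations of the types, namely sums $\sum_i g(m_i)$ [9, 10] and symmetric norms [8]. Outside this setting there are algorithms for particular functions, such as cascaded norms [17] and Schatten norms of even order $k$, for which the exponent is again $1-2/k$ [21] (see also [30]). Andoni, Krauthgamer and Razenshteyn [5] characterized the norms that have sketches of constant size. We know of no earlier sublinear bound that covers all convex forms, even for $k=4$.

Here we determine the exponent for the whole class. To describe the results, assume that $k$, $K$ and the relative error $\lambda$ are fixed, that the coefficients are integers, and that they and $m$ are at most $n^{O(1)}$. A form may have about $n^k$ coefficients, so algorithms are given a read-only table depending on the form, and only their working memory is counted.

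We prove that every $K$-subadditive form of degree $k$ can be approximated using $n^{1-1/k}(\lg n)^{O(1)}$ bits. Conversely, for every even $k\ge4$ and sufficiently small $\lambda$, some convex form requires $\Omega(n^{1-1/k})$ bits, even without deletions. So the exponent of [3], which is not optimal for $F_k$, is optimal for convex forms in general. The bounds match in $\lambda$ as well: both have the factor $\lambda^{-2/k}$, down to $\lambda=n^{-1/(2k-2)}$.

The upper bound is a case of a theorem that estimates, with additive error, any bounded form on any space of type 2 and finite cotype. We also prove that for real $p>2$, the $p$-th moment of any integer linear image of $\mathbf m$, with polynomially bounded columns, can be approximated using $n^{1-2/p}(\lg n)^{O(1)}$ bits. This covers the frequency moments of overlapping groups of types.

Our main algorithm keeps the random sign counters of [3], after a change of coordinates. These give unbiased estimates of the input vector, whose errors are far larger than the vector itself. We substitute $k$ independent estimates into the multilinear form of $P$. The main work is to show that in suitable coordinates every bounded multilinear form has small coefficients, so that the errors cancel. Aaronson and Ambainis [1] proposed a related estimator, with the same exponent, for queries to a point of the Boolean cube. Their analysis had a gap [2], and the bound for forms arising from quantum algorithms was proved in [11] using adaptive queries. Such queries are not available in one pass.

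Section 2 contains the algorithms and Section 3 the lower bound. Section 4 lists some open problems. Standard facts on nets and Gaussian concentration, and the inequalities of Hoeffding and Bernstein, can be found in [29].

## 2 Space efficient algorithms for polynomials

Throughout this section $k$, $q$ and $K$ are fixed, and $n\ge2$. The letter $L$ denotes a factor $O((\lg n)^{O(1)})$ that may change from line to line. All counters are linear functions of $\mathbf m$, so the algorithms also handle deletions, with $m$ a known bound on the number of updates.

We write $|\cdot|$ for Euclidean norms and $g_H$ for the standard Gaussian vector of a Euclidean subspace $H$. We often use the following consequence of Jensen's inequality, called *comparison*: for a centered Gaussian vector $g$ and any norm, $\mathbb E\|g\|^q$ is monotone in the covariance of $g$.

### 2.1 Estimating a form

**Theorem 2.1** *Let $P$ be a $K$-subadditive form of even degree $k$ in $n$ variables, with integer coefficients of absolute value at most $B$, and let $0<\lambda<1/2$. There is a randomized one-pass algorithm that uses*

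$$L\left(n^{1-1/k}\lambda^{-2/k}+n^{1-2/k}\lambda^{-2}\right)\lg(mB/\lambda)$$

*bits and outputs a number $Y$ such that $|Y-P(\mathbf m)|\le\lambda P(\mathbf m)$ with probability at least $3/4$.*

A seminorm has *type 2 and cotype $q$*, where $q\ge2$, with constant $K$ if all finite families of vectors satisfy

$$\frac1K\Big(\sum_i\|x_i\|^q\Big)^{1/q}\le\Big(\mathbb E\Big\|\sum_i\epsilon_ix_i\Big\|^q\Big)^{1/q}\le K\Big(\sum_i\|x_i\|^2\Big)^{1/2},\tag{1}$$

where the $\epsilon_i$ are independent uniform signs. The norms of $\ell_q$ and of the Schatten class $S_q$ are examples. By the central limit theorem, the right inequality also holds with standard Gaussians in place of the signs. We deduce Theorem 2.1 from the following result, in which $k$ may be odd and $P$ may change sign.

**Theorem 2.2** *Let $\|\cdot\|$ be a seminorm on $\mathbb R^n$ that satisfies (1) and is at most $B\ge1$ on the coordinate vectors. Let $P(x)=T(x,\ldots,x)$, where $T$ is a symmetric $k$-linear form with $|T(x_1,\ldots,x_k)|\le\prod_j\|x_j\|$. For $0<\lambda<1/2$ there is a randomized one-pass algorithm that uses*

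$$L\left(n^{1-1/k}\lambda^{-2/k}+n^{1-2/q}\lambda^{-2}\right)\lg(mB/\lambda)$$

*bits and, with probability at least $3/4$, computes $P(\mathbf m)$ up to an additive error $\lambda\max(1,\|\mathbf m\|)^k$.*

The proof rests on two lemmas, which are proved in the next two subsections.

**Lemma 2.3** *A normed space $X$ of dimension at most $n$ that satisfies (1) has a Euclidean norm for which*

$$\mathbb E\|g_H\|^q\le\dim H\quad\text{for every subspace }H,\tag{2}$$

$$\|x\|\le|x|\le L\,n^{1/2-1/q}\|x\|\quad\text{for every }x.\tag{3}$$

For a multilinear form $R$, let $|R|$ be the Euclidean norm of its array of coefficients in an orthonormal basis.

**Lemma 2.4** *Suppose that $\dim X\le n$ and (2) holds. If $1\le r\le k$ and $R$ is an $r$-linear form on $X$ with $|R(x_1,\ldots,x_r)|\le\prod_j\|x_j\|$, then*

$$|R|\le L\max(1,n^{r/q-1/2}).$$

**Proof of Theorem 2.2.** If $\lambda^2n<1$, the stated space suffices to store $\mathbf m$. Assume, then, that $\lambda^2n\ge1$. Let $X$ be the quotient of $\mathbb R^n$ by the kernel of the seminorm. The form $T$ is well defined on $X$. Fix an orthonormal basis for the Euclidean norm of Lemma 2.3, and let $x=U\mathbf m$ be the image of $\mathbf m$ in this basis.

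As in [3], choose a vector $\epsilon$ of four-wise independent uniform signs, specified by $O(\lg n)$ bits, and maintain the counter $Z=\langle\epsilon,x\rangle$. Then $\mathbb E(Z\epsilon)=x$, and for every vector $v$,

$$\mathrm{Var}\langle Z\epsilon,v\rangle=|x|^2|v|^2+\langle x,v\rangle^2-2\sum_ix_i^2v_i^2\le2|x|^2|v|^2.\tag{4}$$

The algorithm keeps $k$ groups of $t$ independent counters. Let $y_j$ be the average of the vectors $Z\epsilon$ in group $j$. The output is

$$Y=T(y_1,\ldots,y_k).$$

Write $y_j=x+z_j$. The $z_j$ are independent and centered, and by (4) their covariance is at most $(2|x|^2/t)I$. Expand $Y$ into $2^k$ terms, according to the set of positions in which $z_j$ is chosen. The empty set gives $P(x)$, and the other terms are centered and uncorrelated. Let $T_r$ be the $r$-linear form obtained by fixing $k-r$ arguments of $T$ to be $x$. By (3) and Lemma 2.4,

$$\mathrm{Var}(Y)\le\sum_{r=1}^k\binom kr\Big(\frac{2|x|^2}t\Big)^r|T_r|^2\le L\|x\|^{2k}\sum_{r=1}^k\frac{\max(n^{r(1-2/q)},\,n^{r-1})}{t^r}.$$

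Take $t=\lceil L'(n^{1-1/k}\lambda^{-2/k}+n^{1-2/q}\lambda^{-2})\rceil$, with $L'\ge1$. Then

$$\frac{n^{r(1-2/q)}}{t^r}\le\frac{\lambda^2}{L'},\qquad\frac{n^{r-1}}{t^r}\le\frac{(\lambda^2n)^{r/k}}{nL'}\le\frac{\lambda^2}{L'}.$$

For any constant $c>0$, a suitable polylogarithmic $L'$ therefore gives $|Y-P(x)|\le c\lambda\|x\|^k$ with probability at least $3/4$, by Chebyshev's inequality.

It remains to bound the precision. By (3), the entries of $U$ are at most $L\sqrt nB$ in absolute value. Round them to multiples of $c\lambda/(m\sqrt n)$, and run the algorithm with the rounded matrix. This moves $x$ by at most $c\lambda$ in both norms, so it changes $P(x)$ by at most $kc\lambda(\|x\|+1)^{k-1}$. Each counter now takes $O(\lg(nmB/\lambda))$ bits. The coefficients of $T$ in our basis are at most 1 in absolute value, by (3). Hence $Y$ can be summed term by term, to accuracy $c\lambda$, within the stated space, recomputing coordinates of the $y_j$ when they are needed. A small enough $c$ gives the required error. □

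**Proof of Theorem 2.1.** Let $T$ be the symmetric $k$-linear form of $P$, that is,

$$T(x_1,\ldots,x_k)=\frac1{k!}\,\mathbb E\Big[\epsilon_1\cdots\epsilon_k\,P\Big(\sum_j\epsilon_jx_j\Big)\Big].$$

Subadditivity bounds this by a constant $C$ when all $P(x_j)\le1$. By scaling, $|T(x_1,\ldots,x_k)|\le C\prod_jP(x_j)^{1/k}$ for all vectors. Therefore

$$\|x\|=\sup\{|T(x,y_2,\ldots,y_k)|:\ P(y_j)\le1\text{ for all }j\}$$

is a seminorm with $P(x)\le\|x\|^k\le C^kP(x)$ and $|T(x_1,\ldots,x_k)|\le\prod_j\|x_j\|$.

We check (1) with $q=k$ and some constant. Facts of this kind are known in Banach space theory [13], and the use of roots of unity below follows [6]. In the expansion of $\mathbb EP(\sum\epsilon_ix_i)$, a term survives only if its indices can be matched in equal pairs. There are at most $k^k$ matchings, so

$$\mathbb EP\Big(\sum\epsilon_ix_i\Big)\le k^k\Big(\sum\|x_i\|^2\Big)^{k/2}.$$

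This gives the right inequality. For the left one, let $\omega_i$ be independent uniform $k$-th roots of unity. Let $u$ and $v$ be the real and imaginary parts of $\sum\omega_ix_i$. The expectation of $\omega_{i_1}\cdots\omega_{i_k}$ vanishes unless all the indices agree, so

$$\sum P(x_i)=\mathbb EP\Big(\sum\omega_ix_i\Big)\le\mathbb E(\|u\|+\|v\|)^k\le2^k\,\mathbb E\Big\|\sum\epsilon_ix_i\Big\|^k.$$

The last step uses Jensen's inequality, since a centered variable in $[-1,1]$ is a conditional expectation of a uniform sign.

The coordinate vectors have seminorm at most $CB$. Theorem 2.2, with $\lambda$ divided by a constant, thus gives an error of at most $\lambda\max(1,P(\mathbf m))$. As $P(\mathbf m)$ is a nonnegative integer, it suffices to replace outputs below $1/2$ by 0. □

### 2.2 Choosing the coordinates

The next proof combines two devices from the local theory of Banach spaces (cf. [25]): maximizing a determinant, and repeatedly halving a codimension.

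**Proof of Lemma 2.3.** Put $\ell(g)=(\mathbb E\|g\|^q)^{1/q}$. Let $\mathcal C$ be the compact convex set of quadratic forms $Q$ with $0\le Q(x)\le\|x\|^2$ for all $x$.

**Fact:** If $g$ is a centered Gaussian vector and $\mathbb EQ(g)\le d$ for all $Q\in\mathcal C$, then $\ell(g)\le K\sqrt d$.

**Proof (of fact):** Let $\Gamma$ be the covariance of $g$. Consider the symmetric matrices that are dominated by some convex combination $\sum p_ix_ix_i^{\mathsf T}$ with $\|x_i\|\le1$. They form a closed convex set. A functional separating $\Gamma/d$ from this set would be positive semidefinite, and after scaling it would be a $Q\in\mathcal C$ with $\mathbb EQ(g)>d$. Hence $\Gamma\preceq d\sum p_ix_ix_i^{\mathsf T}$ for some such combination. Now use comparison, and the Gaussian version of (1) for the vectors $\sqrt{dp_i}\,x_i$. □

Let $S$ be a positive definite quadratic form. Call a subspace $V$ *$b$-good* for $S$ if $\ell(g_H)\le b(\dim H)^{1/q}$ for all subspaces $H\subseteq V$, where $g_H$ is standard with respect to $S$. Increasing $S$ decreases the covariance of each $g_H$, and so preserves goodness. Start with $V=\{0\}$, $b=0$, and any positive definite $S\in\mathcal C$.

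Suppose that $V$ is $b$-good and has codimension $d>0$. Choose $Q\in\mathcal C$ to maximize

$$\ln\det(S+Q)-\ln\det\big((S+Q)|_V\big).$$

Use the inner product of $S'=S+Q$, and let $W=V^\perp$. For $Q'\in\mathcal C$, the derivative of the objective in the direction $Q'-Q$ is the trace of $Q'-Q$ on $W$. It is not positive, so

$$\mathbb EQ'(g_W)\le\mathbb EQ(g_W)\le\mathbb ES'(g_W)=d.$$

By the fact, $\ell(g_W)\le K\sqrt d$.

Put $b_0=2K^2n^{1/2-1/q}$. Take a maximal family of pairwise orthogonal subspaces $H_i\subseteq W$ with $\ell(g_{H_i})>b_0(\dim H_i)^{1/q}$. Apply the left inequality of (1) to independent copies of the symmetric vectors $g_{H_i}$, and then use comparison. This gives

$$b_0^q\sum_i\dim H_i\le\sum_i\mathbb E\|g_{H_i}\|^q\le K^q\,\mathbb E\|g_W\|^q\le K^{2q}d^{q/2}.$$

It follows that $\sum_i\dim H_i\le d/2$. By maximality, the orthogonal complement $V'$ of the $H_i$ in $W$ is $b_0$-good for $S'$.

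The space $V\oplus V'$ is $(b+b_0)$-good for $S'$. Indeed, let $H\subseteq V\oplus V'$. The projection of $g_H$ to either summand has covariance at most $I$ and is supported on a subspace of dimension at most $\dim H$. Comparison and the triangle inequality give the claim.

Replace $(S,V)$ by $(S',V\oplus V')$ and repeat. After at most $\lg n+1$ steps, $X$ is $b$-good with $b=b_0(\lg n+1)$, and $S(x)\le(\lg n+2)\|x\|^2$. The norm $|x|=b\sqrt{S(x)}$ satisfies (2) and the right inequality of (3). The left inequality follows from (2) with $\dim H=1$. □

### 2.3 The coefficients of a bounded multilinear form

For $\ell_q^n$, Lemma 2.4 follows from the multilinear Hardy–Littlewood inequalities [26]. Those use the coordinate structure of $\ell_q^n$, whereas we have only (2). We shall contract the arguments one at a time with Gaussian vectors, always choosing an argument that lies in a subspace of small dimension.

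For a tensor $A$ of order $r$ and a set $J$ of positions, the *$J$-flattening* of $A$ is the matrix whose rows are indexed by the positions in $J$ and whose columns are indexed by the others. Let $\sigma_J(A)$ be its operator norm. We abbreviate $\sigma_{\{j\}}$ and $\sigma_{\{j,r\}}$ to $\sigma_j$ and $\sigma_{jr}$.

The next lemma allows us to keep most of the $\sigma_j$ small after a contraction. It is related to the operator form of weak monotonicity of quantum entropy [23]. Its use was suggested by the pendent pairs of symmetric submodular functions [27].

**Lemma 2.5** *Let $r\ge3$. Let $A$ belong to a tensor product of $r$ Euclidean spaces, with $|A|\le1$ and $\sigma_j(A)\le\delta$ for all $j<r$. Then $A$ is a sum of $r$ tensors $C$ in the same product, each of which satisfies $|C|\le1$, and*

$$\sigma_j(C)\le\delta,\qquad\sigma_{jr}(C)\le r\delta$$

*for all but at most one $j<r$.*

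**Proof.** Fix $l<r$. Let $A=\sum_as_au_a\otimes v_a$ be the singular value decomposition of the $\{l,r\}$-flattening. Let $C$ be the sum of the terms with $s_a>\delta$, and write $\sum'$ for sums over these terms.

View $u_a$ as a matrix $U_a$, with rows indexed by position $l$ and columns by position $r$. For a given $j\ne l,r$, view $v_a$ as a matrix $V_a$ with rows indexed by position $j$. By orthonormality, the Gram matrices of the rows of the $l$-flattening and of the $j$-flattening of $A$ are

$$\sum_as_a^2U_aU_a^{\mathsf T}\preceq\delta^2I,\qquad\sum_as_a^2V_aV_a^{\mathsf T}\preceq\delta^2I.\tag{5}$$

The corresponding matrices for $C$ and $A-C$ are subsums of these. So $C$ and $A-C$ both satisfy the hypotheses of the lemma. By construction, $\sigma_{lr}(A-C)\le\delta$.

The first inequality in (5) gives $\sum'U_aU_a^{\mathsf T}\preceq I$. The $\{j,r\}$-flattening of $C$ is

$$\sum\nolimits'U_a^{\mathsf T}\otimes s_aV_a=\sum\nolimits'(I\otimes s_aV_a)(U_a^{\mathsf T}\otimes I).$$

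This is the product of a block row and a block column. Hence

$$\sigma_{jr}(C)\le\Big\|\sum\nolimits's_a^2V_aV_a^{\mathsf T}\Big\|_{\rm op}^{1/2}\,\Big\|\sum\nolimits'U_aU_a^{\mathsf T}\Big\|_{\rm op}^{1/2}\le\delta\qquad(j\ne l,r).\tag{6}$$

Perform this step for $l=1,\ldots,r-1$, each time on the current remainder. By (6), the piece removed at step $l$ is as required, with $l$ as its exception. After step $l$ the remainder has $\sigma_{lr}\le\delta$, and by (6) each later step adds at most $\delta$ to this quantity. So the final remainder is as required too. □

We also need the Gaussian matrix series inequality (see [28], Theorem 4.1.1). If the $M_a$ are $n_1\times n_2$ matrices and the $\gamma_a$ are independent standard Gaussians, then

$$\mathbb E\Big\|\sum_a\gamma_aM_a\Big\|_{\rm op}^2\le O(\lg(n_1+n_2))\max\Big(\Big\|\sum_aM_aM_a^{\mathsf T}\Big\|_{\rm op},\Big\|\sum_aM_a^{\mathsf T}M_a\Big\|_{\rm op}\Big).\tag{7}$$

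**Proof of Lemma 2.4.** For $r=1$ the assertion follows from $\|x\|\le|x|$. For $r\ge2$, regard $R$ as a linear functional on $X^{\otimes r}$, and put

$$\phi_r(d)=\max_{d\le D\le n}D^{r/q-1/2}\qquad(1\le d\le n).$$

We prove the following by induction on $r$, for all forms $R$ as in the lemma.

**Claim:** If $|A|\le1$, and $\sigma_j(A)\le d^{-1/2}$ for all but at most one $j$, then $|R(A)|\le L\phi_r(d)$.

The lemma follows by taking $d=1$ and letting $A$ be the normalized array of coefficients of $R$.

We start with a reduction. For each $j$, take an orthonormal basis of $X$ consisting of left singular vectors of the $j$-flattening, in decreasing order of singular values. The $i$-th singular value is at most $i^{-1/2}$. Group the basis vectors according to the intervals $2^l\le i<2^{l+1}$. Projecting on one group in each position splits $A$ into at most $(\lg n+1)^r$ pieces. A piece $A'$ has $|A'|\le1$ and lies in a product $H_1\otimes\cdots\otimes H_r$, where

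$$\dim H_j\le2^{l_j}\le n,\qquad\sigma_j(A')\le\min(2^{-l_j/2},\sigma_j(A)).$$

Put $d_j=2^{l_j}$ for the exceptional position, and $d_j=\max(2^{l_j},d)$ for the others. Let $D$ be the second smallest of the $d_j$, so that $d\le D\le n$. Renumber the positions so that $d_r$ is the smallest. Then

$$\dim H_r\le D,\qquad\sigma_j(A')\le D^{-1/2}\quad(j<r).$$

It suffices to show that $|R(A')|\le L\phi_r(D)$. Let $g=g_{H_r}$. By (2), $\mathbb E\|g\|^2\le D^{2/q}$.

If $r=2$, then $A'$ is a matrix and $R(A')=\mathbb ER(A'g,g)$. The vector $A'g$ has covariance at most $I/D$ and is supported on a subspace of dimension at most $D$. By comparison, (2) and Cauchy–Schwarz, $|R(A')|\le D^{2/q-1/2}$, as needed.

If $r\ge3$, apply Lemma 2.5 to $A'$ with $\delta=D^{-1/2}$, and let $C$ be one of the resulting tensors. Let $C_g$ be the contraction of its last position with $g$, and let $R_g=R(\cdot,\ldots,\cdot,g)$. Then $R(C)=\mathbb ER_g(C_g)$. Define

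$$w=|C_g|+\sqrt D\sum_j\sigma_j(C_g),$$

where the sum is over the positions $j<r$ that are not exceptional for $C$. The induction hypothesis, applied to $R_g/\|g\|$ and $C_g/w$, gives

$$|R_g(C_g)|\le L\phi_{r-1}(D)\,\|g\|\,w.$$

We have $\mathbb E|C_g|^2=|C|^2\le1$. The $j$-flattening of $C_g$ is a Gaussian matrix series for which the two quantities in (7) are $\sigma_j(C)^2$ and $\sigma_{jr}(C)^2$. Both are $O(1/D)$, so $\mathbb Ew^2=O(\lg n)$. By Cauchy–Schwarz,

$$|R(C)|\le L\,D^{1/q}\phi_{r-1}(D)\le L\phi_r(D).$$

Summing over the pieces proves the claim and the lemma. □

### 2.4 Improved estimation for sums of powers

For moments of linear images of $\mathbf m$ the exponent can be lowered to that of the ordinary frequency moments. The number of rows below is unrestricted.

**Theorem 2.6** *Fix real numbers $p>2$ and $\lambda>0$. Let $M$ be an integer matrix with $n$ columns, each of $\ell_p$ norm at most $B$. Then $\|M\mathbf m\|_p^p$ can be approximated in one pass, with relative error $\lambda$ and success probability $3/4$, using $O(n^{1-2/p}\lg n\,\lg(nmB))$ bits.*

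**Proof.** Let $d\le n$ be the rank of $M$. By Lewis' theorem [20], the column space of $M$, with its $\ell_p$ norm, can be identified with $\mathbb R^d$ so that

$$\|x\|^p=d\,\mathbb E|\langle u,x\rangle|^p,\qquad|x|^2=d\,\mathbb E\langle u,x\rangle^2$$

for some random unit vector $u$. It follows that $\|x\|\le|x|\le d^{1/2-1/p}\|x\|$. Let $x$ correspond to $M\mathbf m$.

We use max-stability, as in [4]. Let $s_1<s_2<\cdots$ be a Poisson process of rate 1, let the $u_i$ be independent copies of $u$, and put $z_i=(d/s_i)^{1/p}\langle u_i,x\rangle$. The number of $i$ with $|z_i|>y$ is Poisson with mean $(\|x\|/y)^p$. So $\max_i|z_i|$ is distributed as $\|x\|\xi^{-1/p}$, where $\xi$ is a standard exponential variable.

Let $\eta>0$ be a small constant. It suffices to compute this maximum with error $O(\eta\|x\|)$ and failure probability $O(\eta)$. The median of a constant number of repetitions, multiplied by $(\ln2)^{1/p}$, is then $(1\pm O(\eta))\|x\|$ with probability $0.9$.

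By (4) and the use of medians, $O(t\lg n)$ sign counters of a vector $y$ give its inner products with any $n^{O(1)}$ prescribed unit vectors, up to an error $O(|y|/\sqrt t)$, with probability $1-\eta$. Take $t$ to be a large constant times $n^{1-2/p}$, and treat three ranges of indices.

* The $z_i$ with $s_i\le d$ form a vector $z'$ that is linear in $\mathbf m$. It satisfies
$$\mathbb E|z'|^2=\frac{|x|^2}d\int_0^d(d/s)^{2/p}\,ds=\frac p{p-2}|x|^2.$$
By Markov's inequality, counters of $z'$ give all these $z_i$ with error $\eta\|x\|$, except with probability $O(\eta)$.
* With probability $1-\eta$ there are $O(n^{p/2})$ indices with $d<s_i\le d^{p/2}\eta^{-p}$. Counters of $x$ give each $\langle u_i,x\rangle$, and hence each of these $z_i$, with error $\eta\|x\|$.
* For the remaining indices $|z_i|\le\eta\|x\|$, and they are ignored.

Abort a repetition if $s_1<\eta$ or if the first two ranges have more than $O(n^{p/2})$ indices. This has probability $O(\eta)$. The counters then have coefficients of size $(nB)^{O(1)}$. Since $\|x\|$ is 0 or at least 1, rounding is handled as in Subsection 2.1.

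Finally, the random choices need not be stored. The output depends on the sequence only through $\mathbf m$, which has at most $(2m+1)^n$ values. By Hoeffding's inequality and a union bound, as in [24], there is a list of $O(n\lg(2m))$ outcomes of the random choices such that on every input at least $3/4$ of them succeed. This list is placed in the table, and the algorithm stores a random index into it. □

## 3 Lower bounds

We now show that the exponent in Theorem 2.1 cannot be improved. The sequences in this section contain no deletions.

**Theorem 3.1** *For every even $k\ge4$ there is a $\lambda_0>0$ with the following property. For all large $n$ and all $n^{-1/2}\le\lambda\le\lambda_0$, there is a convex form $P$ of degree $k$ in $n$ variables, with integer coefficients of size $n^{O(1)}$, such that any randomized one-pass algorithm that approximates $P(\mathbf m)$ with relative error $\lambda$ and probability $3/4$, on all sequences of length at most $n^{12}$, uses $\Omega(n^{1-1/k}\lambda^{-2/k})$ bits.*

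We first show that an algorithm with little memory yields a projection of small rank that distinguishes between inputs. We then show that no such projection exists for a random form. Total variation distance is denoted by $\mathrm{TV}$, and the orthogonal projection on $V$ by $\Pi_V$.

### 3.1 From memory bits to linear projections

Reductions of streaming algorithms to linear sketches originate in [22]. Our argument adapts the Fourier method of Hosseini, Lovett and Yaroslavtsev [15]; for streams of polynomial length see also [18]. We prove the version that we need.

Say that a sequence with $2d$ types *represents* the vector of $\mathbb R^d$ whose coordinates are $d^{-6}(m_i-m_{d+i})$.

**Proposition 3.2** *Let $d$ be large, let $\mu_0,\mu_1$ be distributions on $\mathbb R^d$, and let $S_0,S_1\subseteq\mathbb R^d$. Suppose that for $b=0,1$, with probability at least $0.99$, a point $x\sim\mu_b$ has $|x|\le d$ and the unit ball around it lies in $S_b$. Suppose also that a one-pass algorithm with $s$ bits outputs $b$ with probability at least $3/4$ on every sequence of length at most $d^{12}$ that represents a point of $S_b$. Then some subspace $V$ of dimension at most $1000s$ satisfies $\mathrm{TV}(\Pi_V\mu_0,\Pi_V\mu_1)\ge1/3$.*

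**Proof.** Put $h=d^4$. Choose independently $x\sim\mu_b$, standard Gaussian vectors $z_1,\ldots,z_h$, and a centered Gaussian vector $w$ of covariance $d^{-2}I$. Put

$$z_{h+1}=x-w-z_1-\cdots-z_h.$$

Round each $z_j$ to the grid $d^{-6}\mathbb Z^d$, and give the algorithm a shortest sorted block representing it, for $j=1,\ldots,h+1$.

If $|x|\le d$, then with probability $1-o(1)$ we have $|z_j|\le d$ for all $j\le h$, $|z_{h+1}|\le d^3$ and $|w|\le1/2$. In this case the sequence has length at most $d^{12}$ and represents a point within distance 1 of $x$. Declare the output to be 0 whenever $|z_{h+1}|>d^3$. The probability of output 1 under $\mu_1$ then exceeds that under $\mu_0$ by at least $0.48$. Fix the random bits of the algorithm, using a separate string for the fresh bits of each block, so that this difference is preserved.

Let $\pi=(\pi_1,\ldots,\pi_h)$ list the memory states after the first $h$ blocks. It is independent of $x$. Given $\pi$, the vectors $z_1,\ldots,z_h$ are independent, and $z_j$ is a Gaussian vector conditioned on the set of vectors that lead from $\pi_{j-1}$ to $\pi_j$. Let $p_j$ be the Gaussian measure of this set. Then $\mathbb E\ln(1/p_j)$ is the conditional entropy of $\pi_j$ given $\pi_{j-1}$, which is at most $s$. By Markov's inequality, with probability at least $0.99$,

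$$\frac1h\sum_{j=1}^h\ln(1/p_j)\le100s.\tag{8}$$

We can therefore fix a $\pi$ satisfying (8) such that the conditional probability $\alpha(x)$ of output 1 obeys

$$\mathbb E_{\mu_1}\alpha-\mathbb E_{\mu_0}\alpha\ge0.47.\tag{9}$$

Define

$$f_j(\xi)=\mathbb E(e^{i\langle\xi,z_j\rangle}\mid\pi),\qquad\psi(\xi)=\frac1h\sum_{j=1}^h(1-|f_j(\xi)|^2).$$

Each summand equals $\mathbb E(1-\cos\langle\xi,z_j-z_j'\rangle)$, where $z_j'$ is a conditionally independent copy of $z_j$. Hence $\psi(a\xi)\le a^2\psi(\xi)$ for every positive integer $a$.

Suppose that $\xi_1,\ldots,\xi_r$ satisfy $\psi(\xi_l)\le1/2$, and that each is at distance more than 3 from the span of its predecessors. For a standard Gaussian $z$ and any phase $\theta_l$, the conditional mean of $\cos(\langle\xi_l,z\rangle-\theta_l)$, given the earlier inner products, is at most $e^{-9/2}$. Hoeffding's lemma gives

$$\mathbb E\exp\Big(\frac12\sum_{l=1}^r\cos(\langle\xi_l,z\rangle-\theta_l)\Big)\le e^{0.14r}.$$

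Take $\theta_l=\arg f_j(\xi_l)$, condition on the set of measure $p_j$, and apply Jensen's inequality. We obtain

$$\frac12\sum_{l=1}^r|f_j(\xi_l)|\le0.14r+\ln(1/p_j).$$

Averaging over $j$ and using (8) gives $r/4\le0.14r+100s$, so $r\le1000s$.

Let $V$ be the span of a maximal such sequence, and put $a=\lceil d^{5/4}\rceil$. If $\mathrm{dist}(\xi,V)>3/a$, then $\psi(a\xi)>1/2$, and therefore

$$\prod_j|f_j(\xi)|\le e^{-h\psi(\xi)/2}\le e^{-h/(4a^2)}=e^{-\Omega(d^{3/2})}.\tag{10}$$

We show that $\alpha$ is almost constant in the directions orthogonal to $V$. It is the convolution of a 0–1 function supported on the ball of radius $d^3$ with the conditional density of $w+\sum_{j\le h}z_j$. So its Fourier transform satisfies

$$|\hat\alpha(\xi)|\le(2d^3)^d\,e^{-|\xi|^2/(2d^2)}\prod_j|f_j(\xi)|.$$

Fix a Schwartz function $\varphi$ on $\mathbb R$ with $\hat\varphi=1$ on $[-3,3]$. For a unit vector $u\perp V$, put

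$$\alpha_1(x)=\int\alpha(x-ayu)\,\varphi(y)\,dy.$$

The transform of $\alpha-\alpha_1$ is $\hat\alpha(\xi)(1-\hat\varphi(a\langle\xi,u\rangle))$, which vanishes unless $\mathrm{dist}(\xi,V)>3/a$. By (10) and Fourier inversion,

$$\sup|\alpha-\alpha_1|\le d^{O(d)}e^{-\Omega(d^{3/2})}=o(1).$$

Since $0\le\alpha\le1$, we also have, for $|\tau|\le d$,

$$|\alpha_1(x+\tau u)-\alpha_1(x)|\le\frac{|\tau|}a\int|\varphi'|=o(1).$$

Choosing $u$ along $x-\Pi_Vx$, we conclude that $\alpha(x)=\alpha(\Pi_Vx)+o(1)$ uniformly for $|x|\le d$. By (9), the expectations of $\alpha(\Pi_Vx)$ under the two distributions differ by at least $0.45-o(1)$. □

### 3.2 A random form

Let $d=kN$, and write $x\in\mathbb R^d$ as $(x_1,\ldots,x_k)$ with $x_j\in\mathbb R^N$. Let $G$ be a $k$-linear form on $\mathbb R^N$ with independent standard Gaussian coefficients.

Let $\mu_0$ be the standard Gaussian distribution on $\mathbb R^d$. For a parameter $\beta$, define $\mu_1=\mu_1^G$ as follows. Choose independent standard Gaussian vectors $x_1,\ldots,x_{k-1},g\in\mathbb R^N$, write $\bar x_j=x_j/|x_j|$, and put

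$$v=G(\bar x_1,\ldots,\bar x_{k-1},\cdot)\in\mathbb R^N,\qquad x_k=\beta v+\sqrt{1-\beta^2}\,g.$$

**Proposition 3.3** *For every $k\ge4$ there is a $c>0$ such that the following holds for $N^{-1/2}\le\beta\le1/2$ and $t=\lfloor cN^{1-1/k}\beta^{-2/k}\rfloor$. With probability $1-o(1)$ over $G$, every subspace $V$ of dimension at most $t$ satisfies $\mathrm{TV}(\Pi_V\mu_0,\Pi_V\mu_1^G)\le0.1$.*

**Proof.** Let $y$ consist of the first $t$ coordinates of each $x_j$, and let $\Delta(G)$ be the distance between the two distributions of $y$. For a tuple $O=(O_1,\ldots,O_k)$ of orthogonal matrices, put $G^O(x_1,\ldots,x_k)=G(O_1x_1,\ldots,O_kx_k)$. Every $V$ of dimension at most $t$ lies in a sum $V_1\oplus\cdots\oplus V_k$ with $\dim V_j=t$. So the distance in the proposition is at most $\max_O\Delta(G^O)$. We first bound $\mathbb E\Delta(G)$, and then the maximum.

The number $\mathbb E\Delta(G)$ is the distance between the two joint distributions of $(G,y)$. If $\Lambda$ is their likelihood ratio, then $4(\mathbb E\Delta)^2\le\mathbb E_0\Lambda^2-1$, where $\mathbb E_0$ refers to $\mu_0$.

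Given $G$ and $x_1,\ldots,x_{k-1}$, Mehler's formula expresses the likelihood ratio of the first $t$ coordinates of $x_k$ as

$$\prod_{a=1}^t\ \sum_{i\ge0}\beta^iH_i(v_a)H_i(x_{k,a}),$$

where the $H_i$ are the orthonormal Hermite polynomials. The ratio $\Lambda$ is the average of this product over the unobserved coordinates of $x_1,\ldots,x_{k-1}$.

To square it, introduce vectors $x_j'$ that share their first $t$ coordinates with $x_j$ and are otherwise independent. Put $\rho_j=\langle\bar x_j,\bar x_j'\rangle$ and $\rho=\rho_1\cdots\rho_{k-1}$. Given these vectors, the pairs $(v_a,v_a')$ are independent pairs of standard Gaussians with correlation $\rho$. Under $\mu_0$ they are also independent of $x_k$. Since $\mathbb EH_i(v_a)H_i(v_a')=\rho^i$,

$$\mathbb E_0\Lambda^2=\mathbb E(1-\beta^2\rho)^{-t}\le\mathbb E\exp(2\beta^2t|\rho|)\le\mathbb E\exp(2\beta^2t|\rho_1|^{k-1}).$$

The last step uses the inequality of arithmetic and geometric means and the convexity of the exponential.

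The variable $\langle x_1,x_1'\rangle-t$ is a sum of $N$ independent centered subexponential variables, and $|x_1||x_1'|\ge N/2$ except with probability $2e^{-\Omega(N)}$. By Bernstein's inequality, the variable $\zeta=\max(0,|\rho_1|-2t/N)\in[0,1]$ satisfies $\mathrm{Prob}(\zeta>u)\le4e^{-c'Nu^2}$ for an absolute constant $c'>0$. Now

$$|\rho_1|^{k-1}\le(4t/N)^{k-1}+2^{k-1}\zeta^2,\qquad\beta^2t^k\le c^kN^{k-1},\qquad t\le cN.$$

Hence $\mathbb E_0\Lambda^2\le e^{(4c)^k}\,\mathbb E\exp(2^kcN\zeta^2)$. This bound tends to 1 as $c\to0$, uniformly in $N$. Choose $c$ so that $\mathbb E\Delta\le0.01$.

Next, replace $G$ by another form $G'$, and let $\tilde v$ be the resulting value of $v$. The conditional distribution of $x_k$ changes by at most $|v-\tilde v|$ in total variation, and $\mathbb E|v-\tilde v|^2=N^{-(k-1)}|G-G'|^2$. Thus

$$|\Delta(G)-\Delta(G')|\le N^{-(k-1)/2}|G-G'|.\tag{11}$$

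Each $G^O$ has the same distribution as $G$. By (11) and Gaussian concentration, for fixed $O$,

$$\mathrm{Prob}(\Delta(G^O)>0.05)\le e^{-\Omega(N^{k-1})}.$$

The tuples $O$ have a $(1/N)$-net in operator norm of size $e^{O(N^2\lg N)}$. Since $k\ge4$, with probability $1-o(1)$ we have $\Delta(G^O)\le0.05$ on the whole net, and also $|G|\le2N^{k/2}$. Passing from any $O$ to a nearest point of the net moves $G^O$ by at most $k|G|/N$. By (11) this changes $\Delta$ by $O(N^{-1/2})$. □

**Proof of Theorem 3.1.** Put $N=\lfloor n/(2k)\rfloor$, $d=kN$ and $\beta=C\lambda$. The large constant $C$ is chosen below, and $\lambda_0=1/(2C)$. No other constant depends on $C$ until the last line of the proof. We fix a form $G$ with three properties.

First, $G$ satisfies the conclusion of Proposition 3.3.

Second, $|G(u_1,\ldots,u_k)|\le C_1\sqrt N$ for all unit vectors $u_j$. This holds with probability $1-o(1)$, by a union bound over $(1/2k)$-nets of the $k$ spheres.

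Third, for $b=0,1$, with probability at least $0.99$ over $x\sim\mu_b$,

$$|x_j|^2=N+O(\sqrt N)\quad(1\le j\le k),\qquad\langle v,x_k\rangle=b\beta N+O(\sqrt N).\tag{12}$$

To see that this can be arranged, note that $\mu_0$ is the case $\beta=0$ of the construction. When $G$ is random, the vectors $x_1,\ldots,x_{k-1},v,g$ are independent and standard. Chebyshev's inequality gives (12) with probability $0.999$ over $(G,x)$. By Markov's inequality, $G$ has the third property with probability at least $0.8$.

Let $R(x)$ be the form $N^{-1/2}G(x_1,\ldots,x_k)$, with its coefficients rounded to multiples of $N^{-k}$. The rounding changes the multilinear form by at most $N^{-k/2}$ on unit vectors. By the second property, the gradient of $R$ has norm $O(|x|^{k-1})$ and its Hessian has operator norm $O(|x|^{k-2})$. The Hessian of $|x|^k$ is at least $k|x|^{k-2}I$. So for a large enough integer constant $C_2$ the form

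$$P_0(x)=C_2|x|^k+R(x)$$

is convex. Define

$$P(\mathbf m)=N^kP_0(m_1-m_{d+1},\ldots,m_d-m_{2d}).$$

This form is convex and has integer coefficients of size $n^{O(1)}$. On a sequence that represents $y$, its value is $N^kd^{6k}P_0(y)$.

Let $S_b$ be the set of points within distance 1 of a point that satisfies (12). Before rounding, $R(x)=N^{-1/2}|x_1|\cdots|x_{k-1}|\langle v,x_k\rangle$. Together with the bound on the gradient, this gives

$$P_0(y)=N^{k/2}\big(C_2k^{k/2}+b\beta+O(N^{-1/2})\big)\qquad\text{for all }y\in S_b.$$

Since $\lambda\ge n^{-1/2}$, we can choose $C$ so that $\beta\ge N^{-1/2}$, and so that an approximation of $P_0(y)$ with relative error $\lambda$ determines $b$.

An algorithm for $P$ with $s$ bits therefore satisfies the hypothesis of Proposition 3.2. The subspace given by that proposition has dimension more than $t$, by Proposition 3.3. Hence $1000s>t$, and $s=\Omega(n^{1-1/k}\lambda^{-2/k})$. □

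**Remark.** For $\lambda\ge n^{-1/(2k-2)}$ the first term in Theorem 2.1 dominates. So for $n^{-1/(2k-2)}\le\lambda\le\lambda_0$, with polynomially bounded lengths and coefficients, Theorems 2.1 and 3.1 agree up to a polylogarithmic factor.

## 4 Concluding remarks

Among nonnegative forms of a fixed degree, an approximate triangle inequality alone guarantees a polynomial saving in space. For even $k\ge4$ the worst case exponent is $1-2/k$ for sums of $k$-th powers of linear forms, and $1-1/k$ for all convex forms. It would be interesting to find the exponents of intermediate classes, such as the convex forms that are sums of squares with a sum of squares Hessian, and of particular examples such as the higher Gowers norms.

Our hard form is random, and we do not have an explicit one. It lies within a constant factor of a power of a Euclidean seminorm, so Theorem 3.1 says nothing about approximation within a large constant factor. Its proof applies only to one pass. On the algorithmic side, we have not bounded the time needed to prepare the tables, nor tried to optimize the logarithmic factors. We do not know whether Lemma 2.4 holds without them.
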